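\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bV}{\mathbb V}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calX}{\mathcal X}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ee}{\mathbf e}
\newcommand{\wu}{w^{\mathrm{unif}}}
\newcommand{\wtap}{w^{\mathrm{tap}}}
\newcommand{\wch}{w^{\mathrm{Ch}}}

\title{Optimal convergence rates and fast dictionaries for\\
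data-driven approximations of Koopman operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Philipp et al.\ proved that extended dynamic mode decomposition (EDMD), run on $m$ steps of an invertible deterministic system, errs by more than $\veps$ with probability $O(m^{-\alpha}\veps^{-2})$. They assume a spectral condition of order $\alpha\in(1,2)$ on the mass and stiffness observables, and obtain $O(m^{-2}\veps^{-2})$ if these have no spectrum near $1$. We show that the rate is governed by the Galerkin residual, for deterministic and stochastic systems alike, and that one explicit weighting of the data extends the first bound to every $\alpha>0$ and makes the second exponentially small. Lower bounds for arbitrary estimators show that the polynomial bound is optimal in both $m$ and $\veps$, and that the best exponential bound for a spectral hole of radius $\theta$ has exponent $2\pi\theta+O(\theta^3)$. Finally, for every ergodic diffeomorphism of a compact manifold with a non-atomic measure, we construct an $L^4$-dense set of smooth dictionaries for which unweighted EDMD has error $O(1/m)$ almost surely. This includes chaotic systems on which the earlier condition fails for every smooth dictionary of two or more functions.
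\end{abstract}

\section{Introduction}
The Koopman operator describes a nonlinear system through its linear action on observables. Extended dynamic mode decomposition (EDMD; \citealp{WKR15}) estimates the compression of this operator to the span of a finite dictionary by least squares. The data often come from one long trajectory, and the cost of the method then depends on how the estimation error decays with the length $m$ of that trajectory.

Consistency of EDMD is due to \citet{KM18}, and finite-data bounds for ergodic sampling begin with \citet{Mez22} and \citet{NPP23}. Our starting point is the work of \citet{PSB24}. They bound the probability of an error larger than $\veps$ by $c/(m\veps^2)$ when $1$ is an isolated simple eigenvalue of the Koopman operator. For unitary Koopman operators, their Theorem~4.5 gives the superlinear bound $c/(m^\alpha\veps^2)$, $1<\alpha<2$, provided that all products entering the mass and stiffness matrices have little spectral mass near $1$. If there is no such mass at all, it gives $c/(m^2\veps^2)$. They propose the choice of dictionaries with fast convergence as a problem for future work. Later finite-data bounds cover, for instance, uniformly geometrically ergodic chains \citep{KVR26} and independent samples \citep{FMBB26}.

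A second line of work accelerates time averages by weighting them. For quasiperiodic systems, rates were proved by \citet{DY18}, lower bounds for weighted Birkhoff averages by \citet{TL26}, and data-dependent weights were studied by \citet{RB24}. Closest to this paper is the weighted EDMD of \citet{BBC25}. The rates quoted there concern periodic and quasiperiodic motion, and the experiments there show no acceleration for chaotic motion. For linear averages the role of the spectrum is classical: see \citet{Kac96} for unweighted means, and \citet{Ade74} and the survey of \citet{Gin26} for the best linear estimator of the mean of a stationary sequence. Our upper bounds use these filtering ideas. Results on linear averages do not tell us whether a nonlinear estimator that sees the states can do better. Nor do they provide dictionaries with fast rates, since the required conditions are quadratic in the dictionary.

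We improve Theorem~4.5 of \citet{PSB24} in three respects.
\begin{enumerate}
\item[(1)] We replace its hypothesis by a condition on the Galerkin residual, remove unitarity, and prove a converse. With explicit weights, the range $1<\alpha<2$ becomes $0<\alpha<\infty$, and the quadratic rate becomes exponential.
\item[(2)] We prove lower bounds for all estimators. They match the polynomial bounds up to constants, and the exponent of the exponential bound to leading order.
\item[(3)] We show that these rates occur on every invertible ergodic system with a non-atomic measure. Each dictionary in an open dense set has arbitrarily small perturbations that have \emph{the same Koopman matrix} and satisfy our conditions.
\end{enumerate}

\noindent\textbf{Notation}: We write $\ee(t)=e^{2\pi it}$ and $I_\gamma=[-\gamma,\gamma]$, and identify the unit circle with $(-1/2,1/2]$ through $\ee$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The total mass of a measure $\nu$ is $|\nu|$, the set of probability vectors $(w_0,\dots,w_{m-1})$ is $\Delta_m$, and $\calT_n$ is the Chebyshev polynomial of degree $n$. The letter $c$ denotes positive constants that may change between occurrences.

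\section{Weighted EDMD: Learning from a single trajectory}\label{s:setting}
Let $(X_k)_{k\ge0}$ be a stationary ergodic Markov process in a Polish space $\calX$, with invariant law $\pi$ and Koopman operator $(Kf)(x)=\bE[f(X_1)\mid X_0=x]$. The process is deterministic if $X_{k+1}=T(X_k)$. Then $Kf=f\circ T$, and $K$ is unitary on $L^2(\pi)$ if $T$ is invertible.

\paragraph{The Koopman matrix and its residual.}
A dictionary is a map $\Psi=(\psi_1,\dots,\psi_N)^\top\in L^4(\pi;\R^N)$ whose components are linearly independent in $L^2(\pi)$. This is the moment condition of \citet{PSB24}; we require continuity only where stated. Set
\[
G_k=\Psi(X_k)\Psi(X_k)^\top,\qquad H_k=\Psi(X_k)\Psi(X_{k+1})^\top,\qquad C=\bE G_0,\qquad C_+=\bE H_0 .
\]
The compression of $K$ to $\bV=\operatorname{span}\{\psi_1,\dots,\psi_N\}$ has the matrix $K_\bV=C^{-1}C_+$. The \emph{Galerkin residual} is the centered stationary sequence
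\[
Z_k=H_k-G_kK_\bV .
\]

\paragraph{Weights.}
For $w\in\Delta_m$, weighted EDMD is given by
\[
\wh C_w=\sum_{k=0}^{m-1}w_kG_k,\qquad \wh K_w=\wh C_w^{\dagger}\sum_{k=0}^{m-1}w_kH_k ,
\]
where $\dagger$ denotes the pseudoinverse. We specify $w$ through $p_w(t)=\sum_kw_k\ee(kt)$. With $D_b(t)=b^{-1}\sum_{k=0}^{b-1}\ee(kt)$, ordinary EDMD uses the weights $\wu$ with $p_{\wu}=D_m$. We also use
\begin{align}
p_{\wtap}(t)&=D_2(t)^{\lfloor m/2\rfloor}\prod_{j\ge1}D_{b_j}(t),\qquad b_j=\lceil 2^{-j-1}m\rceil,\label{e:tap}\\
p_{\wch}(t)&=\ee\big(\tfrac{m-1}{2}t\big)\,\frac{\calT_{m-1}(\cos\pi t/\cos\pi\theta)}{\calT_{m-1}(1/\cos\pi\theta)},\qquad 0<\theta<1/2.\label{e:cheb}
\end{align}
The taper $\wtap$ has no parameter. It combines binomial weights with the familiar construction of a smooth bump by repeated convolution of box kernels. The weights $\wch$ are the window of \citet{Dol46}. Both lie in $\Delta_m$ by Lemma~\ref{l:weights}.

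\paragraph{Spectral measures.}
By Herglotz's theorem, a square-integrable stationary sequence $F=(F_k)$ of real matrices has a finite spectral measure $\nu_F$ on the circle, characterized by
\begin{equation}\label{e:herglotz}
\bE\Big\|\sum_ka_k(F_k-\bE F_0)\Big\|_F^2=\int\Big|\sum_ka_k\ee(kt)\Big|^2d\nu_F(t)
\end{equation}
for all finitely supported complex sequences $(a_k)$. We put $\sigma_w^2(F)=\int|p_w|^2\,d\nu_F$. Ergodicity gives $\nu_F(\{0\})=0$ for $F=G,H,Z$. We have $Z_k=(H_k-C_+)-(G_k-C)K_\bV$, and squared moduli of trigonometric polynomials are dense among the nonnegative continuous functions. Hence \eqref{e:herglotz} yields
\begin{equation}\label{e:dom}
\nu_Z\le(1+\|K_\bV\|_2^2)(\nu_G+\nu_H).
\end{equation}
We call a measure $\nu$ \emph{$(\alpha,\kappa)$-thin} if $\nu(I_\gamma)\le\kappa\gamma^\alpha$ for all $\gamma>0$, and \emph{$\alpha$-thin} if this holds for some $\kappa$. It has a \emph{hole of radius $\theta$} if $\nu(I_\theta)=0$.

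Theorem~4.5 of \citet{PSB24} assumes that $K$ is unitary and that, for some $\alpha\in(1,2)$, $\kappa\ge0$ and $\theta\in(0,1/2)$, every entry $f$ of $G$ and of $H$ satisfies
\begin{equation}\tag{P}\label{e:P}
\nu_f(I_\gamma)\le\kappa\,\nu_f(I_\theta)\,\gamma^\alpha,\qquad 0<\gamma\le\theta .
\end{equation}
Summing over the entries shows that $\nu_F$ is then $(\alpha,\max\{\kappa,\theta^{-\alpha}\}|\nu_F|)$-thin for $F=G,H$. So $\nu_Z$ is $\alpha$-thin as well. If $\kappa=0$, all three measures have a hole of radius $\theta$.

\section{Attainable and optimal sampling efficiency}
Table~\ref{tab} compares the earlier bounds with those proved here. It uses the function
\[
g(\theta)=\operatorname{arcosh}\frac1{\cos\pi\theta}=\pi\theta+O(\theta^3).
\]

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Condition on $\nu_G,\nu_H$ & \citet{PSB24} & Theorem~\ref{t:main} & Lower bound, Theorem~\ref{t:lower}\\
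\midrule
$\alpha$-thin & $m^{-\alpha}$ for $\alpha<2$ & $m^{-\alpha}$ for all $\alpha>0$ & $m^{-\alpha}$ for all $\alpha>0$\\
hole of radius $\theta$ & $m^{-2}$ & $e^{-2mg(\theta)}$ & $m^{-6}e^{-2mg(5\theta)/5}$ for $\theta<\frac1{10}$\\
\bottomrule
\end{tabular}
\caption{Worst-case order of $\sup_{0<\veps\le1}\veps^2\,\bP(\text{error}>\veps)$. The earlier bounds require $K$ to be unitary; their appendix also treats $0<\alpha\le1$.}\label{tab}
\end{table}

Two changes account for the upper bounds. First, we estimate the residual directly, so that errors in the mass and stiffness matrices can cancel. The empirical mass matrix is needed only to a fixed accuracy, independent of $\veps$. Second, we weight the data. Weighting cannot be avoided beyond $\alpha=2$, because ordinary EDMD has error $o(1/m)$ only if the residual vanishes identically.

The first change matters already for ordinary EDMD. On a hyperbolic torus automorphism, condition \eqref{e:P} fails for every smooth dictionary with $N\ge2$, whereas the residual condition holds for a dense set of them (Corollary~\ref{c:cat}).

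\section{Convergence rates for weighted and unweighted EDMD}\label{s:rates}
We first represent the variance of the defect in the normal equations, and then derive rates, lower bounds and the existence of fast dictionaries. The theorems are proved in Appendix~\ref{a:proofs}.

\paragraph{Upper bounds. Arbitrary polynomial and exponential rates.}
Define
\[
\Lambda=4\|C^{-1}\|_2^2,\qquad \delta_w=\bP\big(\|\wh C_w-C\|_2>\Lambda^{-1/2}\big).
\]

\begin{thm}[Variance representation]\label{t:var}
For every $w\in\Delta_m$,
\begin{equation}\label{e:normal}
\wh C_w(\wh K_w-K_\bV)=\sum_kw_kZ_k,\qquad \bE\big\|\wh C_w(\wh K_w-K_\bV)\big\|_F^2=\sigma_w^2(Z).
\end{equation}
Moreover, $\delta_w\le\Lambda\sigma_w^2(G)$, and for every $\veps>0$,
\[
\bP\big(\|\wh K_w-K_\bV\|_F>\veps\big)\le\frac{\Lambda\sigma_w^2(Z)}{\veps^2}+\delta_w .
\]
\end{thm}

The next theorem contains the improved error bounds. It applies to all processes of Section~\ref{s:setting} and does not assume that $\wh C_w$ is almost surely invertible.

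\begin{thm}\label{t:main}
Let $m\ge1$, $\veps>0$, $\alpha>0$ and $c_\alpha=2^{1+\alpha(\lceil\alpha\rceil+1)/2}$.
\begin{enumerate}
\item[(a)] If $\nu_Z$ is $(\alpha,\kappa)$-thin, then $w=\wtap$ satisfies
\[
\bP\big(\|\wh K_w-K_\bV\|_F>\veps\big)\le\frac{\Lambda c_\alpha\kappa}{m^\alpha\veps^2}+\delta_w .
\]
We always have $\delta_w\to0$ as $m\to\infty$, so the error is $O(m^{-\alpha/2})$ in probability. If $\nu_G$ is $(\beta,\kappa')$-thin for some $\beta>0$, then $\delta_w\le\Lambda c_\beta\kappa'm^{-\beta}$. For exponents less than $2$, these statements also hold for $w=\wu$, with $2/(2-\alpha)$ and $2/(2-\beta)$ in place of $c_\alpha$ and $c_\beta$.
\item[(b)] If $\nu_Z$ and $\nu_G$ have a hole of radius $\theta\in(0,1/2)$, then
\[
\bP\big(\|\wh K_w-K_\bV\|_F>\veps\big)\le\Lambda\Big(\frac{|\nu_Z|}{\veps^2}+|\nu_G|\Big)\cdot
\begin{cases}(\cos\pi\theta)^{m-1},&w=\wtap,\\ 4e^{-2(m-1)g(\theta)},&w=\wch.\end{cases}
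\]
\item[(c)] Conversely, if some nonrandom weights $w=w(m)\in\Delta_m$ achieve $\bE\|\wh C_w(\wh K_w-K_\bV)\|_F^2=O(m^{-\alpha})$, then $\nu_Z$ is $\alpha$-thin. For bounded $\Psi$, the same follows from $\bE\|\wh K_w-K_\bV\|_F^2=O(m^{-\alpha})$.
\item[(d)] If $m\|\wh K_{\wu}-K_\bV\|_F\to0$ in probability, then $Z_0=0$ almost surely.
\end{enumerate}
\end{thm}

\begin{rem}
Suppose that \eqref{e:P} holds, now with any $\alpha>0$. Then (a), with $\beta=\alpha$, gives the bound $c/(m^\alpha\veps^2)$ for $0<\veps<2$. If $\kappa=0$ in \eqref{e:P}, then (b) applies. The weights $\wtap$ achieve both improvements without knowledge of $\alpha$, $\kappa$ or $\theta$.

Part (a) also contains the linear rate for stochastic systems. If $1$ is an isolated simple eigenvalue of $K$, then $\sigma^2_{\wu}(G)+\sigma^2_{\wu}(H)=O(1/m)$ by the variance bounds in Section~4 of \citet{PSB24}. By \eqref{e:converse} below and \eqref{e:dom}, $\nu_G$ and $\nu_Z$ are then $1$-thin.
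\end{rem}

\paragraph{Lower bounds. Optimality among all estimators.}
One bounded observable suffices for the lower bounds. Let $\calX=[-2,2]\times\Z$, $N=1$ and $\psi(y,k)=y$. Let $\calS$ be the class of invertible ergodic deterministic systems $(T,\pi)$ on $\calX$ with $C\ge2/5$. We write $\calS_{\alpha,\kappa}$ for the subclass in which $\nu_G+\nu_H$ is $(\alpha,\kappa)$-thin, and $\calS^\theta$ for the subclass in which it has a hole of radius $\theta$. The infima below run over all measurable functions $\wt K$ of the states $X_0,\dots,X_m$.

\begin{thm}\label{t:lower}
\begin{enumerate}
\item[(a)] For each $\alpha>0$ there are $\kappa_0,c>0$ such that, for all $\kappa\ge\kappa_0$, $m\ge1$ and $0<\veps\le1/7$,
\[
c\min\Big\{1,\frac1{m^\alpha\veps^2}\Big\}\le\inf_{\wt K}\sup_{\calS_{\alpha,\kappa}}\bP\big(|\wt K-K_\bV|>\veps\big)\le\min\Big\{1,\frac{75c_\alpha\kappa}{m^\alpha\veps^2}\Big\}.
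\]
\item[(b)] For each $\theta\in(0,1/10)$ there are $c,c'>0$ such that, for all $m\ge1$,
\[
c\,m^{-6}e^{-2mg(5\theta)/5}\le\inf_{\wt K}\sup_{\calS^\theta}\sup_{0<\veps\le1}\veps^2\,\bP\big(|\wt K-K_\bV|>\veps\big)\le c'e^{-2mg(\theta)} .
\]
\end{enumerate}
\end{thm}

The systems used for (a) satisfy \eqref{e:P} with constants depending only on $\alpha$. So under that hypothesis no estimator has uniformly exponential tails, even for a bounded dictionary. The two exponents in (b) are both $2\pi\theta+O(\theta^3)$. We do not determine the exact exponent for fixed $\theta$.

\paragraph{Choice of the dictionary. Fast rates without spectral assumptions on the system.}
Let $T$ be invertible and $\pi$ non-atomic. Call $\Psi$ \emph{nondegenerate} if the $3N$ components of $\Psi\circ T^{-1}$, $\Psi$ and $\Psi\circ T$ are linearly independent in $L^2(\pi)$. Such dictionaries form an open dense subset of $L^4(\pi;\R^N)$ by Lemma~\ref{l:reduce}. Primes mark the objects belonging to a second dictionary $\Psi'$, and $K$ acts entrywise on matrix-valued functions.

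\begin{thm}\label{t:dict}
Let $(T,\pi)$ be invertible and ergodic, with $\pi$ non-atomic. Let $\Psi$ be nondegenerate and $\eta>0$.
\begin{enumerate}
\item[(a)] Suppose that $T$ is a homeomorphism, and let $r\ge1$ be an integer. There are a bounded continuous dictionary $\Psi'$ and a bounded continuous $F:\calX\to\R^{N\times N}$ with
\[
\|\Psi'-\Psi\|_{L^4}<\eta,\qquad K_{\bV'}=K_\bV,\qquad Z_k'=\big((I-K)^rF\big)(X_k).
\]
In particular, $\nu_{Z'}$ is $2r$-thin, and ordinary EDMD with $\Psi'$ has error $O(1/m)$ almost surely. If $T$ is a $C^\infty$ diffeomorphism of a compact manifold, then $\Psi'$ and $F$ can be chosen $C^\infty$.
\item[(b)] There are $\theta>0$ and a bounded measurable dictionary $\Psi'$ with
\[
\|\Psi'-\Psi\|_{L^4}<\eta,\qquad C'=C,\qquad C_+'=C_+,\qquad (\nu_{G'}+\nu_{H'})(I_\theta)=0 .
\]
In particular, the exponential bounds of Theorem~\ref{t:main}(b) hold for $\Psi'$. If $T$ is a uniquely ergodic homeomorphism of a compact metric space and $\Psi$ is continuous, then $\Psi'$ can be chosen continuous with $\|\Psi'-\Psi\|_\infty<\eta$.
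\end{enumerate}
\end{thm}

\begin{rem}
Theorem~\ref{t:dict} settles the existence part of the dictionary problem of \citet{PSB24}: neither mixing nor positive entropy excludes fast convergence. It is not an algorithm for an unknown system. The construction uses $T$ and the matrices $C,C_+$, and the constants in the resulting rates depend on $\eta$.
\end{rem}

\section{Examples}
\paragraph{Irrational rotation.}
Consider an irrational rotation of the circle with a dictionary of trigonometric polynomials, as in Example~4.7 of \citet{PSB24}. The measures $\nu_G$ and $\nu_H$ consist of finitely many atoms, none of them at $0$. By Theorem~\ref{t:main}(b), EDMD with the weights $\wtap$ converges exponentially for every irrational angle.

\paragraph{A chaotic map.}
The second example separates the residual condition from \eqref{e:P}.

\begin{cor}\label{c:cat}
Let $T$ be a hyperbolic automorphism of the two-dimensional torus, let $\pi$ be Lebesgue measure, and let $N\ge2$. No H\"older continuous dictionary satisfies \eqref{e:P} with $\alpha>1$. Nevertheless, every dictionary in an $L^4$-dense set of $C^\infty$ dictionaries admits a constant $c$ such that
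\[
\bP\big(\|\wh K_{\wu}-K_\bV\|_F>c/m\big)\le c\,e^{-m/c},\qquad m\ge1 .
\]
\end{cor}
\begin{proof}
We use two standard facts about a H\"older function $f$ of mean zero on this system. If $\|\sum_{k<m}f\circ T^k\|_{L^2}^2=o(m)$, then $f=h\circ T-h$ for a continuous $h$ \citep{Liv72,PP90}. For each $s>0$, the measure of $\{|m^{-1}\sum_{k<m}f\circ T^k|>s\}$ decays exponentially in $m$ \citep{You90}.

If \eqref{e:P} holds with $\alpha>1$, then $\nu_G$ is $\beta$-thin for some $\beta\in(1,2)$, and \eqref{e:layer} below gives $\sigma_{\wu}^2(G)=o(1/m)$. By the first fact, $\Psi\Psi^\top-C$ vanishes at the fixed point $0$. Then $C$ has rank at most one, a contradiction.

For the dictionaries of Theorem~\ref{t:dict}(a), the sums $\sum_{k<m}Z_k$ are uniformly bounded. By \eqref{e:normal}, the error is at most $c/m$ outside the event defining $\delta_{\wu}$. The second fact shows that $\delta_{\wu}$ decays exponentially.
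\end{proof}

\section{Conclusion}
The rate of EDMD along a trajectory is governed by the low-frequency spectrum of the Galerkin residual. The barrier at $\alpha=2$ comes from uniform weights. After weighting, every polynomial order is attained and is minimax optimal, and a spectral hole gives exponential convergence. Fast dictionaries exist on chaotic systems too. It remains open to find the exact exponent for a hole of fixed radius, and to construct fast dictionaries at low cost when the system is unknown.

\appendix
\section{Proofs of the main results}\label{a:proofs}

\subsection{Proofs of Theorems \ref{t:var} and \ref{t:main}}
Treating the residual and the mass matrix separately is standard in random-design regression; see \citet{HKZ14}.

\begin{proof}[Proof of Theorem~\ref{t:var}]
The range of $\wh C_w$ is the span of the vectors $\Psi(X_k)$ with $w_k>0$, and it contains the range of $\sum_kw_kH_k$. Hence $\wh C_w\wh K_w=\sum_kw_kH_k$. This gives the first identity in \eqref{e:normal}, and \eqref{e:herglotz} gives the second. Outside the event defining $\delta_w$, the smallest eigenvalue of $\wh C_w$ is at least $2\Lambda^{-1/2}-\Lambda^{-1/2}$, so that
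\[
\|\wh K_w-K_\bV\|_F^2\le\Lambda\Big\|\sum_kw_kZ_k\Big\|_F^2 .
\]
Now apply Markov's inequality to the right-hand side and to $\|\wh C_w-C\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Let $\nu$ be $(\alpha,\kappa)$-thin, and suppose that $|p(t)|\le\min\{1,(h/|t|)^r\}$ with $2r>\alpha$. Then
\begin{equation}\label{e:layer}
\int|p|^2d\nu=\int_0^1\nu(|p|^2>s)\,ds\le\int_0^1\kappa\big(hs^{-1/(2r)}\big)^\alpha ds=\frac{\kappa h^\alpha}{1-\alpha/(2r)} .
\end{equation}
For $\wtap$, Lemma~\ref{l:weights} allows $r=\lceil\alpha\rceil$ and $h=2^{(r+1)/2}/m$, which gives the bound $c_\alpha\kappa m^{-\alpha}$. For $\wu$ and $\alpha<2$, take $r=1$ and $h=1/m$. Apply these bounds to $\nu_Z$ and $\nu_G$ in Theorem~\ref{t:var}. For both choices of weights, $|p_w|\le1$ and $p_w(t)\to0$ for $t\ne0$. Since $\nu_G(\{0\})=0$, dominated convergence gives $\delta_w\to0$.

(b) Insert the bounds of Lemma~\ref{l:weights} for $|t|\ge\theta$ into Theorem~\ref{t:var}.

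(c) For $w\in\Delta_m$ and $|t|\le1/(3m)$ we have $|p_w(t)|\ge\sum_kw_k\cos\big(2\pi(k-\frac{m-1}2)t\big)\ge1/2$. Therefore
\begin{equation}\label{e:converse}
\nu_F(I_{1/(3m)})\le4\sigma_w^2(F)
\end{equation}
for every square-integrable stationary $F$. Given $\gamma\le1/3$, use this with $F=Z$ and $m=\lfloor1/(3\gamma)\rfloor\ge1/(6\gamma)$. Larger $\gamma$ are covered by the finiteness of $\nu_Z$. For bounded $\Psi$, note that $\|\wh C_w\|_2\le\|\Psi\|_\infty^2$.

(d) This is an analogue of the saturation theorem of \citet{BW71}. The matrices $\wh C_{\wu}$ are bounded in $L^1$. By \eqref{e:normal}, the assumption implies that $S_m=\sum_{k<m}Z_k\to0$ in probability. Hence $Z_m=S_{m+1}-S_m\to0$ in probability, while $Z_m$ has the law of $Z_0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
On $\calS$ we have $\Lambda\le25$, $|K_\bV|\le1$ and $|\nu_G|+|\nu_H|\le32$. Both upper bounds therefore follow from \eqref{e:dom} and Theorem~\ref{t:main}.

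For the lower bounds we use Le Cam's two-point method. An $L$-periodic sequence $(a_k)$ in $[-2,2]$ defines an invertible ergodic system: $T$ cyclically permutes the points $(a_k,k)$, $0\le k<L$, and fixes all other points, and $\pi$ is uniform on the cycle. Along the cycle, $G$ and $H$ take the values $a_k^2$ and $a_ka_{k+1}$. For an $L$-periodic sequence $F$, put
\[
\wh F(t)=\frac1L\sum_{k=0}^{L-1}F_k\ee(-kt),\qquad t\in L^{-1}\Z .
\]
Then $\nu_F$ consists of atoms of mass $|\wh F(t)|^2$ at the nonzero points of this grid on the circle.

Suppose that two $L$-periodic sequences agree at $m+\ell$ cyclically consecutive positions, where $\ell\ge1$ and $m+\ell\le L$, and that their values of $K_\bV$ differ by more than $2\veps$. There are then $\ell$ trajectories $(X_0,\dots,X_m)$ that have probability $1/L$ under both systems. On each of them an estimator misses one of the two values by more than $\veps$. So for at least one of the systems,
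\begin{equation}\label{e:twopoint}
\bP\big(|\wt K-K_\bV|>\veps\big)\ge\frac{\ell}{2L}.
\end{equation}

\begin{proof}[Proof of the lower bound in (a)]
Constants depend only on $\alpha$. Put
\[
r=\lceil\alpha\rceil,\qquad\eta=7\veps\le1,\qquad J=\lceil\eta^2m^{\alpha+1}\rceil,\qquad Q=2^r(m+J).
\]
The Thue--Morse polynomial $P(z)=\prod_{j=0}^{r-1}(1-z^{2^j})$ has $2^r$ coefficients, all equal to $\pm1$, and a zero of order $r$ at $1$. Thus $|P(\ee(s))|^2\le c\min\{1,|s|^{2r}\}\le c|s|^\alpha$ for real $s$. Define signs $\xi_0,\dots,\xi_{Q-1}$ by
\begin{equation}\label{e:signs}
\sum_{i=0}^{Q-1}\xi_iz^i=P(z^m)\sum_{i=0}^{m-1}z^i+z^{2^rm}P(z)\sum_{i=0}^{J-1}z^{2^ri}.
\end{equation}
They sum to zero, and $\xi_0=\dots=\xi_{m-1}=1$.

The first sequence, of period $L=4Q$, consists of the blocks $(1,1,\eta\xi_i,0)$. The corresponding blocks of $G$ and $H$ are $(1,1,\eta^2,0)$ and $(1,\eta\xi_i,0,0)$. The second sequence is obtained by replacing every $\xi_i$ by $1$. Both have $C=(2+\eta^2)/4$. Their values of $K_\bV$ are $1/(2+\eta^2)$ and $(1+\eta)/(2+\eta^2)$, which differ by at least $\eta/3>2\veps$.

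Let $\gamma<1/8$. A sequence of period $4$ has no spectral mass in $I_\gamma$, so only $H$ in the first system contributes there. At a grid point $0<|t|\le\gamma$,
\[
|\wh H(t)|=\frac{\eta}{4Q}\Big|\sum_i\xi_iz^i\Big|,\qquad z=\ee(-4t),
\]
and these $z$ are distinct $Q$th roots of unity. By Parseval's identity, the squared moduli of the two geometric sums in \eqref{e:signs}, summed over all $Q$th roots of unity, equal $Qm$ and $QJ$. Hence
\[
\nu_H(I_\gamma)\le\frac{c\eta^2}{Q^2}\big((m\gamma)^\alpha Qm+\gamma^\alpha QJ\big)\le c\gamma^\alpha .
\]
For $\gamma\ge1/8$ we use $|\nu_G|+|\nu_H|\le2$. So both systems belong to $\calS_{\alpha,\kappa_0}$ for some $\kappa_0=\kappa_0(\alpha)$. Since $|\wh G(1/4)|$ and $|\wh H(1/4)|$ are at least $1/4$, both also satisfy \eqref{e:P} with $\theta=1/4$ and $\kappa=16\kappa_0$.

The sequences agree at their first $4m$ positions. By \eqref{e:twopoint}, the failure probability for one of them is at least
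\[
\frac{3m}{8Q}\ge\frac{3\cdot2^{-r-3}}{2+49\veps^2m^\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
Constants depend only on $\theta$. Put $\vartheta=5\theta<1/2$ and $d=\lceil m/10\rceil$.

\emph{Step 1: a high-frequency sequence that is locally constant.}
The interval $J=[-1,\cos2\pi\vartheta]$ has length $|J|=2\cos^2\pi\vartheta$. Let $Q$ be the smallest odd integer that is at least $8\pi d^2/|J|$ and at least $(1/2-\vartheta)^{-1}$. Then $2d+1<Q\le cm^2$. Consider the nodes $x_f=\cos2\pi f$ with $f\in Q^{-1}\Z\cap(\vartheta,1/2]$. Every point of $J$ is within $2\pi/Q$ of a node.

Let $q$ be a real polynomial of degree at most $d$. Markov's inequality $\max_J|q'|\le2d^2|J|^{-1}\max_J|q|$ gives $\max_J|q|\le2\max_f|q(x_f)|$. The increasing affine map of $J$ onto $[-1,1]$ sends $1$ to $2/\cos^2\pi\vartheta-1=\cosh 2g(\vartheta)$. By the extremal property of Chebyshev polynomials,
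\[
|q(1)|\le\calT_d\big(\cosh 2g(\vartheta)\big)\max_J|q|\le2e^{2dg(\vartheta)}\max_f|q(x_f)| .
\]
The Hahn--Banach theorem yields real numbers $\lambda_f$ with $\sum_f|\lambda_f|\le2e^{2dg(\vartheta)}$ and $q(1)=\sum_f\lambda_fq(x_f)$ for all such $q$. The sequence $S_i=\sum_f\lambda_f\cos(2\pi fi)$ is $Q$-periodic and has no frequency in $I_\vartheta$. Taking $q=\calT_{|i|}$ shows that $S_i=1$ for $|i|\le d$.

\emph{Step 2: two systems.}
Put $\eta=e^{-2dg(\vartheta)}/(6Q)$ and $s_i=\eta(1-S_i)$. Then $|s_i|\le1/(2Q)$, the mean of $s$ is $\eta$, and $s_i=0$ for $|i|\le d$. To cancel the low frequencies of $s^2$, define a $Q$-periodic sequence $v$ by
\[
\wh v(f)=-\ee(2f/5)\,\wh{s^2}(f),\qquad f\in Q^{-1}\Z,\ |f|<1/2 .
\]
It is real, since $Q$ is odd and $\wh v(-f)=\overline{\wh v(f)}$. Also $|v_i|\le Q(2Q)^{-2}\le1/4$. Consider the two sequences of period $L=5Q$ with the blocks
\[
\big(1,\ \pm s_i,\ 0,\ \sqrt{1+v_i},\ 0\big).
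\]
The blocks of $G$ and $H$ are $(1,s_i^2,0,1+v_i,0)$ and $(\pm s_i,0,0,0,0)$. At a grid point $0<|t|\le\theta$,
\[
5\wh G(t)=\ee(-t)\,\wh{s^2}(5t)+\ee(-3t)\,\wh v(5t)=0,\qquad 5\wh H(t)=\pm\wh s(5t)=0 .
\]
Moreover, $C=2/5$ and $C_+=\pm\eta/5$. So both systems lie in $\calS^\theta$, and $K_\bV=\pm\eta/2$.

The sequences agree at $10d+5\ge m+1$ cyclically consecutive positions. With $\veps=\eta/3$, inequality \eqref{e:twopoint} gives, for one of them,
\[
\veps^2\,\bP\big(|\wt K-K_\bV|>\veps\big)\ge\frac{\eta^2}{90Q}\ge c\,m^{-6}e^{-2mg(5\theta)/5}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:dict}(a)}
We correct the dictionary along the columns of a Rokhlin tower, so that the first $r$ moments of the residual vanish on each column. The correction is taken in the range of the adjoint derivative, as in the usual proof of the surjective implicit function theorem. The equations are homogeneous in the dictionary, which allows us to cut off the solution smoothly.

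Call a function \emph{regular} if it is bounded and continuous or, in the manifold case, $C^\infty$. Regular functions are dense in $L^4(\pi)$, so by Lemma~\ref{l:reduce} we may assume that $\Psi$ is regular. Constants below depend on $r$, $\Psi$ and the system, but not on $n$, $x$ or $\delta$.

\emph{Step 1: the equations on one column.}
For $a=(a_0,\dots,a_{n-1})\in(\R^N)^n$ put $a_{-1}=a_n=0$ and $|a|_n^2=\frac1n\sum_j|a_j|^2$. Define the homogeneous quadratic map
\[
\Phi_n(a)=\Big(\frac1n\sum_{j=0}^{n-1}\big(\tfrac jn\big)^s\big(a_ja_{j+1}^\top-a_ja_j^\top K_\bV\big)\Big)_{s=0}^{r-1}\in(\R^{N\times N})^r .
\]
The target space carries the Euclidean norm $|\cdot|$. For $V=(V_s)$ in that space, write $V(\tau)=\sum_sV_s\tau^s$. The derivative $J_a=D\Phi_n(a)$ has, with respect to $|\cdot|_n$, the adjoint
\begin{equation}\label{e:adjoint}
(J_a^*V)_j=V(\tfrac jn)a_{j+1}+V(\tfrac{j-1}n)^\top a_{j-1}-\big(V(\tfrac jn)K_\bV^\top+K_\bV V(\tfrac jn)^\top\big)a_j .
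\end{equation}

Take $a=a(x)=(\Psi(T^jx))_{j=0}^{n-1}$. Birkhoff's theorem and summation by parts give
\[
\frac1n\sum_{j<n}\big(\tfrac jn\big)^sf(T^jx)\longrightarrow\frac1{s+1}\int f\,d\pi\quad\text{almost everywhere}
\]
for bounded measurable $f$ and integers $s\ge0$. The end terms, and the replacement of $\frac{j-1}n$ by $\frac jn$ in \eqref{e:adjoint}, change the averages below by $O(1/n)$. So for almost every $x$ we have $\Phi_n(a(x))\to0$ and, for all $V$,
\[
|J_{a(x)}^*V|_n^2\longrightarrow\int_0^1\big\|V(\tau)\,\Psi\circ T+V(\tau)^\top\Psi\circ T^{-1}-\big(V(\tau)K_\bV^\top+K_\bV V(\tau)^\top\big)\Psi\big\|_{L^2}^2\,d\tau .
\]
By nondegeneracy, the limit is a positive definite quadratic form in $V$. Let $2\lambda$ be its smallest eigenvalue. For each $\delta>0$, the open set
\[
\Omega_n=\big\{x:\ |\Phi_n(a(x))|<\delta,\ \ J_{a(x)}J_{a(x)}^*-\lambda I\text{ is positive definite}\big\}
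\]
therefore satisfies $\pi(\Omega_n)\to1$.

\emph{Step 2: solving the equations.}
Let $x\in\Omega_n$ and $a=a(x)$. Since $\Phi_n$ is quadratic, the equation $\Phi_n(a+J_a^*V)=0$ is equivalent to
\begin{equation}\label{e:fix1}
V=-(J_aJ_a^*)^{-1}\big(\Phi_n(a)+\Phi_n(J_a^*V)\big).
\end{equation}
By \eqref{e:adjoint}, $\max_j|(J_a^*V)_j|\le c|V|$. Consequently,
\[
|\Phi_n(J_a^*V)-\Phi_n(J_a^*W)|\le c(|V|+|W|)\,|V-W| .
\]
If $\delta$ is small enough, independently of $n$, the right-hand side of \eqref{e:fix1} is thus a $\frac12$-contraction of the ball $|V|\le2\delta/\lambda$ into itself. Its fixed point lies in the interior of the ball and depends smoothly on $a$ by the implicit function theorem. We obtain $a'(x)=a(x)+J_{a(x)}^*V$, continuous or smooth on $\Omega_n$ as appropriate, with
\begin{equation}\label{e:column}
\Phi_n(a'(x))=0,\qquad\max_{0\le j<n}|a_j'(x)-\Psi(T^jx)|\le c\delta .
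\end{equation}

\emph{Step 3: the tower.}
Fix $n>\max\{r,1/\delta\}$ with $\pi(\Omega_n)>1-\delta$. Rokhlin's lemma gives a Borel set $B$ such that $B,TB,\dots,T^nB$ are disjoint and cover measure more than $1-\delta$. For some $i\in\{0,\dots,n\}$ we have $(n+1)\pi(T^iB\cap\Omega_n)>1-2\delta$. Choose a compact set $B_0\subset T^iB\cap\Omega_n$ with $(n+1)\pi(B_0)>1-3\delta$.

The compact sets $B_0,\dots,T^nB_0$ are disjoint, because $T$ is injective. Hence $B_0$ has an open neighborhood $O\subset\Omega_n$ for which $O,\dots,T^nO$ are disjoint. Let $b:\calX\to[0,1]$ be regular, equal to $1$ on $B_0$, and with closed support in $O$. The functions $ba_j'$, extended by zero, are regular. So is
\[
\Psi'=\sum_{j=0}^{n-1}(ba_j')\circ T^{-j}.
\]
By \eqref{e:column}, $|\Psi'-\Psi|\le c\delta$ on $\bigcup_{j<n}T^jB_0$, a set of measure at least $1-4\delta$. Elsewhere $|\Psi'-\Psi|\le c$. Thus $\|\Psi'-\Psi\|_{L^4}\le c\delta^{1/4}$. For small $\delta$ this is less than $\eta$, and $C'$ is invertible.

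\emph{Step 4: the residual.}
For $x\in O$ and $0\le j\le n$ we have $\Psi'(T^jx)=b(x)a_j'(x)$, with $a_n'=0$. Outside $\bigcup_{j<n}T^jO$, the function $\Psi'$ vanishes. Hence
\[
z:=\Psi'(\Psi'\circ T)^\top-\Psi'\Psi'^\top K_\bV=\sum_{j=0}^{n-1}K^{-j}z_j,\qquad z_j=b^2\big(a_j'{a_{j+1}'}^{\!\top}-a_j'{a_j'}^{\!\top}K_\bV\big).
\]
By \eqref{e:column}, $\sum_jj^sz_j=0$ identically for $0\le s<r$. As polynomials in $\zeta$, we may therefore write
\[
\sum_jz_j\zeta^j=(1-\zeta)^r\sum_jq_j\zeta^j ,
\]
where each $q_j$ is a fixed linear combination of the $z_i$, and hence regular. Substituting $\zeta=K^{-1}$ gives $z=(I-K)^rF$ with the regular function $F=(-K^{-1})^r\sum_jK^{-j}q_j$.

In particular, $\int z\,d\pi=0$, which says that $C_+'=C'K_\bV$. So $K_{\bV'}=K_\bV$ and $Z_k'=z(X_k)$. By \eqref{e:herglotz}, $d\nu_{Z'}=|1-\ee(t)|^{2r}d\nu_F$, which is $2r$-thin. Finally, the sums $\sum_{k<m}Z_k'$ telescope and are uniformly bounded, while $\wh C'_{\wu}\to C'$ almost surely. By \eqref{e:normal}, the error of ordinary EDMD is $O(1/m)$ almost surely.\qed

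\subsection{Proof of Theorem \ref{t:dict}(b)}
Here the correction varies slowly along orbits and removes all low frequencies at once. Let $\calE$ be the Euclidean space of pairs $u=(U,V)$ of real $N\times N$ matrices with $U$ symmetric. For $h:\calX\to\R^N$ and $u\in\calE$, put
\begin{equation}\label{e:YB}
Y(h)=\big(hh^\top,\ h(h\circ T)^\top\big),\qquad Bu=2U\Psi+V\,\Psi\circ T+V^\top\Psi\circ T^{-1}.
\end{equation}
Differentiating the quadratic map $Y$ and using the invariance of $\pi$, we find
\begin{equation}\label{e:dual}
\int\big\langle DY(\Psi)h,u\big\rangle\,d\pi=\int h^\top Bu\,d\pi,\qquad u\in\calE .
\end{equation}
By nondegeneracy, $Bu=0$ almost everywhere only if $u=0$.

Assume first that $\calX$ is compact, $T$ is a uniquely ergodic homeomorphism and $\Psi$ is continuous.

\emph{Step 1: a low-pass filter.}
Fix an even smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\theta<1/4$, set
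\[
\ell_\theta(k)=\int_\R\chi(t/\theta)\ee(kt)\,dt,\qquad L_\theta F=\sum_{k\in\Z}\ell_\theta(k)\,F\circ T^k .
\]
Then $\sum_k\ell_\theta(k)\ee(kt)=\chi(t/\theta)$ for $|t|\le1/2$. Also $\ell_\theta(k)=\theta\check\chi(\theta k)$ with a real Schwartz function $\check\chi$, so the $j$th difference of $\ell_\theta$ has $\ell^1$ norm at most $c\theta^j$ for $j=0,1,2$. We equip $C(\calX;\calE)$ with the complete norm
\[
\|u\|_\theta=\max\big\{\|u\|_\infty,\ \theta^{-1}\|u\circ T-u\|_\infty\big\}.
\]
With $c$ independent of $\theta$, we then have
\begin{equation}\label{e:filter}
\|L_\theta F\|_\theta\le c\|F\|_\infty,\qquad\|L_\theta(F\circ T-F)\|_\theta\le c\theta\|F\|_\infty .
\end{equation}

Let $F:\calX\to\calE$ and $M:\calX\to\operatorname{End}(\calE)$ be continuous with mean zero. We claim that, as $\theta\to0$,
\begin{equation}\label{e:average}
\|L_\theta F\|_\theta\to0,\qquad\sup_{\|u\|_\theta\le1}\|L_\theta(Mu)\|_\theta\to0 .
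\end{equation}
By unique ergodicity, $M$ is the uniform limit of $M-\frac1n\sum_{k<n}M\circ T^k$. Each of these functions has the form $P\circ T-P$ with $P$ continuous. By the first bound in \eqref{e:filter}, it suffices to treat such functions. For them,
\[
(P\circ T-P)u=\big((Pu)\circ T-Pu\big)-(P\circ T)(u\circ T-u),
\]
and \eqref{e:filter} gives $\|L_\theta((P\circ T-P)u)\|_\theta\le c\theta\|P\|_\infty\|u\|_\theta$. The claim for $F$ follows from the same approximation and \eqref{e:filter}.

\emph{Step 2: the fixed point.}
We seek $\Psi'=\Psi+Bu$, where now $u\in C(\calX;\calE)$ and $Bu$ is evaluated pointwise. Put $y=(C,C_+)$ and $F_0=Y(\Psi)-y$, so that $F_0$ has mean zero. Expanding $Y$ gives
\[
Y(\Psi')-y=F_0+M_0u+M_1(u\circ T)+Y(Bu).
\]
Here the continuous functions $M_0,M_1:\calX\to\operatorname{End}(\calE)$ are defined, for $v\in\calE$, by
\[
M_0v=\big((Bv)\Psi^\top+\Psi(Bv)^\top,\ (Bv)(\Psi\circ T)^\top\big),\qquad M_1v=\big(0,\ \Psi((Bv)\circ T)^\top\big).
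\]
Let $A=\int(M_0+M_1)\,d\pi$. By \eqref{e:dual}, $\langle Av,v\rangle=\int|Bv|^2d\pi$, so $A$ is invertible. We can write
\begin{equation}\label{e:split}
Y(\Psi')-y=Au+\calR(u),\qquad \calR(u)=F_0+(M_0+M_1-A)u+M_1(u\circ T-u)+Y(Bu).
\end{equation}

Consider the map $\Xi_\theta(u)=-A^{-1}L_\theta\calR(u)$. By \eqref{e:average}, $\|\Xi_\theta(0)\|_\theta\to0$ as $\theta\to0$. On the ball $\|u\|_\theta\le\rho$, the last three terms of $\calR$ contribute at most $o(1)$, $c\theta$ and $c\rho$, respectively, to the Lipschitz constant of $\Xi_\theta$. The first of these bounds follows from \eqref{e:average}, and the other two from \eqref{e:filter}.

Fix $\rho$ so small that the third contribution is at most $1/4$ and that $\|Bu\|_\infty<\eta$ on the ball. For small $\theta$, the map $\Xi_\theta$ is then a $\frac12$-contraction of the ball into itself. Its fixed point satisfies $Au=-L_\theta\calR(u)$, and \eqref{e:split} becomes
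\[
Y(\Psi')-y=(I-L_\theta)\calR(u).
\]
The right-hand side has mean zero, because $\sum_k\ell_\theta(k)=1$. Thus $(C',C_+')=(C,C_+)$. Formula \eqref{e:herglotz} extends to summable coefficients by continuity. It shows that $\nu_{G'}+\nu_{H'}$ equals $|1-\chi(t/\theta)|^2$ times the spectral measure of $\calR(u)$, and hence vanishes on $I_\theta$.

\emph{Step 3: general systems.}
The Jewett--Krieger theorem states that an invertible ergodic transformation of a non-atomic standard probability space is isomorphic, modulo null sets, to a uniquely ergodic homeomorphism of a Cantor set \citep{Kri72}. Transfer $\Psi$ to this model. By Lemma~\ref{l:reduce}, there is a continuous nondegenerate dictionary within $\eta/2$ of it in $L^4$ that has the same $C$ and $C_+$. Apply Steps~1 and~2 to that dictionary with $\eta/2$, and transfer the result back.\qed

\section{Auxiliary results}

\begin{lem}\label{l:weights}
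Formulas \eqref{e:tap} and \eqref{e:cheb} define elements of $\Delta_m$. For integers $b,r\ge1$ and $0<|t|\le1/2$,
\[
|D_b(t)|\le\min\Big\{1,\frac1{2b|t|}\Big\},\qquad|p_{\wtap}(t)|\le\Big(\frac{2^{(r+1)/2}}{m|t|}\Big)^r .
\]
For $\theta\le|t|\le1/2$,
\[
|p_{\wtap}(t)|^2\le(\cos\pi\theta)^{m-1},\qquad|p_{\wch}(t)|^2\le4e^{-2(m-1)g(\theta)}.
\]
\end{lem}
\begin{proof}
The bound on $D_b$ follows from $|D_b(t)|=|\sin\pi bt|/(b|\sin\pi t|)$. In \eqref{e:tap}, all but finitely many factors equal $1$, and each factor has nonnegative coefficients with sum $1$. The degree is $\lfloor m/2\rfloor+\sum_j(b_j-1)<m$. Multiplying the inequalities $|D_{b_j}(t)|\le2^j/(m|t|)$ for $1\le j\le r$ gives the first bound on $p_{\wtap}$. The second follows from $|D_2(t)|=\cos\pi t$.

Since $\calT_{m-1}$ has the parity of $m-1$, the function \eqref{e:cheb} is a polynomial of degree $m-1$ in $\ee(t)$, and it equals $1$ at $t=0$. With $x=\cos\pi t$ and $a=1/\cos\pi\theta>1$, Taylor's formula gives
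\[
\calT_{m-1}(ax)=\sum_{j=0}^{m-1}\frac{(a-1)^j}{j!}\,x^j\,\calT_{m-1}^{(j)}(x).
\]
Derivatives and products of Chebyshev polynomials are nonnegative combinations of Chebyshev polynomials, and $\calT_k(x)=\cos\pi kt$. So the weights are nonnegative. For $\theta\le|t|\le1/2$, the numerator in \eqref{e:cheb} has modulus at most $1$, while the denominator equals $\cosh((m-1)g(\theta))$.
\end{proof}

\begin{lem}\label{l:reduce}
Let $(T,\pi)$ be invertible and ergodic, with $\pi$ non-atomic. The nondegenerate dictionaries are open and dense in $L^4(\pi;\R^N)$. If $\Psi$ is nondegenerate and $\calA$ is a dense linear subspace of $L^4(\pi;\R^N)$, then every neighborhood of $\Psi$ contains a nondegenerate element of $\calA$ with the same matrices $C$ and $C_+$.
\end{lem}
\begin{proof}
Nondegeneracy means that a $3N\times3N$ Gram determinant is nonzero, which is an open condition. By Rokhlin's lemma, there is a set $O$ of positive measure such that $O,TO,\dots,T^{3N-1}O$ are disjoint. The indicators of $T^{3i-2}O$, $1\le i\le N$, form a nondegenerate dictionary $\Psi_0$. For any $\Psi$, the Gram determinant belonging to $\Psi+s\Psi_0$ is a polynomial in $s$ whose leading coefficient is the Gram determinant belonging to $\Psi_0$. It is therefore nonzero for all small $s\ne0$. This proves density.

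Now let $\Psi$ be nondegenerate, and put $\mathcal M(h)=\int Y(h)\,d\pi$ with $Y$ as in \eqref{e:YB}. This is a continuous quadratic map from $L^4(\pi;\R^N)$ to $\calE$, with $\mathcal M(\Psi)=(C,C_+)$. By \eqref{e:dual}, its derivative at $\Psi$ is onto. Since $\calA$ is dense and $\calE$ is finite-dimensional, the derivative maps some subspace $\calA_0\subset\calA$ bijectively onto $\calE$. The implicit function theorem provides, for each $\wt\Psi$ near $\Psi$, an element $h(\wt\Psi)\in\calA_0$ with $\mathcal M(\wt\Psi+h(\wt\Psi))=\mathcal M(\Psi)$, and $h(\wt\Psi)\to0$ as $\wt\Psi\to\Psi$. For $\wt\Psi\in\calA$ sufficiently close to $\Psi$, the dictionary $\wt\Psi+h(\wt\Psi)$ has the required properties.
\end{proof}

\end{document}
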